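# Snapshot Resonance in Aggregated Gradient Langevin Dynamics with Cyclic Access

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregated Gradient Langevin Dynamics (AGLD) with cyclic access and periodic snapshots has two periods. The data repeat every $N$ iterations, and the snapshot is renewed every $D$ iterations. We show that its sampling bias is governed by the rational approximations of $D/N$. For smooth, strongly convex, well-conditioned finite sums and every $D\ge N$, we determine the worst-case 2-Wasserstein bias at small stepsizes, up to logarithmic factors. Multiples of $N$ are the worst periods. For once-shuffled data, replacing $D=N$ by the golden-ratio period improves the gradient complexity from $\tilde O(N+\sqrt{Nd}/\epsilon)$ to $\tilde O(N+\sqrt d/\epsilon+N^{2/3}d^{1/3}\epsilon^{-2/3})$. For an arbitrary fixed order, a good period saves a factor of about $N$ at high accuracy. No continuity of the Hessians is assumed.

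## 1 Introduction

Our task is to sample $x\in\mathbb R^d$ from a posterior distribution
$$p^*\propto e^{-f},\qquad f=\sum_{i=0}^{N-1}f_i ,$$
when the $N\ge2$ data points can only be read sequentially. Langevin Monte Carlo (LMC) reads all of them in every iteration. Variance-reduced methods such as SVRG-LD (Dubey et al. 2016) have cheap iterations but use random access. Zhang et al. (2019) introduced the AGLD framework, which separates the rule for accessing data from the rule for updating snapshots. It contains a purely sequential method with $O(d)$ working memory, PTU-CA, which combines a periodic total update of the snapshot with cyclic access. Their analysis leaves two points open.

- First, their mixture time bound for cyclic access is $\tilde O(\epsilon^{-2})$. For random access with a Lipschitz Hessian it is $\tilde O(\epsilon^{-1})$.
- Second, the snapshot period $D$ enters only as a bound on the age of the snapshot. Under cyclic access, however, $D$ also decides *which data point meets a snapshot of which age*.

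The second point raises the question of this paper: **does it matter how the snapshot period is aligned with the data period, and what is the best alignment?**

**Contributions.** The answer is expressed through a resonance factor $\mathcal R$, which measures how close $D/N$ is to fractions with small denominators.

- We bound the error of PTU-CA in terms of $\mathcal R$, both for an arbitrary fixed order and for once-shuffled data.
- We prove a lower bound for every $N$, $D$ and dimension. At bounded condition number it matches the upper bound up to logarithms.
- We give periods that minimize the bias up to logarithms. They improve the mixture time by polynomial factors at no extra cost per iteration.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\langle t\rangle$ for the distance from $t$ to the nearest integer. The letters $c,C$ denote positive universal constants that may change from line to line. The notation $\tilde O$ hides logarithmic factors.

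## 2 Preliminaries

### 2.1 Wasserstein Distance and Mixture Time

The distance $\mathcal W_2(\rho,\nu)$ is the infimum of $(\mathbb E|X-Y|^2)^{1/2}$ over couplings of $X\sim\rho$ and $Y\sim\nu$. Let $\tau$ be the order in which the data are stored, and let $p^{(k)}$ be the law of the $k$-th iterate given $\tau$. For $\mu$-strongly convex $f$ we use the scale-invariant error
$$\mathrm{err}_k=\big(\mu\,\mathbb E_\tau \mathcal W_2^2(p^{(k)},p^*)\big)^{1/2}.$$
The distance is taken before averaging over $\tau$, so the error describes a typical stored dataset. We assume $\mathrm{err}_0<\infty$. We call $K$ an *$\epsilon$-mixture time* if $\mathrm{err}_k\le\epsilon$ for all $k\ge K$.

### 2.2 Langevin Dynamics

The diffusion
$$dY_t=-\nabla f(Y_t)\,dt+\sqrt2\,dB_t \tag{1}$$
is reversible with respect to $p^*$. An AGLD method discretizes it as
$$x^{(k+1)}=x^{(k)}-\eta g^{(k)}+\sqrt{2\eta}\,\xi^{(k)},$$
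where the $\xi^{(k)}$ are independent standard Gaussian vectors and $g^{(k)}$ approximates $\nabla f(x^{(k)})$.

## 3 AGLD with Two Periods

### 3.1 The Data-Accessing Step

Iteration $k$ reads the index $i_k=\tau(k\bmod N)$, where $\tau$ is a permutation that never changes. We treat two cases together through a parameter $\sigma$.

- **Fixed order (FO):** $\tau$ is arbitrary and deterministic, and $\sigma=1$.
- **Shuffle once (SO):** $\tau$ is uniform and independent of $x^{(0)}$ and the noise, and $\sigma=(N-1)^{-1/2}$.

### 3.2 The Snapshot-Updating Step

Fix an integer $D\ge N$, and let $\underline k=D\lfloor k/D\rfloor$ be the time of the latest snapshot. PTU-CA uses
$$g^{(k)}=N\big(\nabla f_{i_k}(x^{(k)})-\nabla f_{i_k}(x^{(\underline k)})\big)+\nabla f(x^{(\underline k)}).$$
An *epoch* is the block of $D$ iterations between two snapshots. On average, an iteration costs at most three component gradients.

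### 3.3 The Resonance Factor

Put $h=\mu D\eta$ and define
$$\mathcal R=\max_{q\in\{1,2,\dots\}}\ \frac1q\sqrt{\frac{h}{h+\langle qD/N\rangle}} .$$

Informally, the systematic error in iteration $k$ is a product of two signals. One is the deviation of $Nf_{i_k}$ from $f$, whose frequencies are $q/N$. The other is the age $k-\underline k$, a sawtooth whose harmonic of frequency $l/D$ has relative amplitude $1/l$. The product averages out unless two of these frequencies nearly coincide, that is, unless $\langle qD/N\rangle$ is small.

## 4 Theoretical Analysis

All proofs are in the Appendix.

### 4.1 An upper bound for every snapshot period

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $(M/N)$-Lipschitz.

**Assumption 2 (Strong Convexity).** The sum $f$ is $\mu$-strongly convex.

The components need not be convex. Let $\kappa=M/\mu$ and $\ell=\lceil\log_2(1/(\mu\eta))\rceil$.

**Theorem 1.** *Under Assumptions 1 and 2, suppose $h\le1/4$ and $\kappa^2\ell^6h\le c$. Then, for FO and SO and all $k\ge0$,*
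$$\mathrm{err}_k\le Ce^{-\mu\eta k/2}\,\mathrm{err}_0+C\kappa\ell^{7/2}\,M\eta\sqrt d\,\big(1+\sigma N\mathcal R\big).$$

### 4.2 A matching lower bound

**Theorem 2.** *Let $D\ge N\ge2$, $d\ge1$ and $D\eta\le1/4$. For each of FO and SO, there are convex components satisfying Assumptions 1 and 2 with $\mu=1$ and $M=2$, and a Gaussian initial law, such that*
$$\limsup_{k\to\infty}\mathrm{err}_k\ge c\,\eta\sqrt d\,\big(1+\sigma N\mathcal R\big).$$

**Remark 1.** For $\mu=1$, bounded $\kappa\ge2$ and the stepsizes of Theorem 1, the worst-case bias is therefore $\tilde\Theta(\eta\sqrt d\,(1+\sigma N\mathcal R))$. The first term is the bias of full-gradient LMC. The second is the price of cyclic access. In Theorem 2 the target is a standard Gaussian, and only its splitting into components depends on $N$, $D$ and $\eta$.

### 4.3 Choosing the snapshot period

**Proposition 3.** *Let $h\le1/2$.*

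*(a) We have $\max\{\sqrt h,\gcd(D,N)/N\}\le\mathcal R\le1$. Moreover, $\mathcal R\to\gcd(D,N)/N$ as $\eta\to0$.*

*(b) If $D=\lceil\varphi N\rceil$ with $\varphi=(1+\sqrt5)/2$, then $\mathcal R\le\sqrt6\max\{\sqrt h,N^{-1/2}\}$.*

*(c) At least half of the integers $D\in[N,2N)$ coprime to $N$ satisfy $\mathcal R\le\max\{\sqrt{7h\log_2(2N)},1/N\}$ for every $\eta$.*

**Corollary 4.** *Let $K_0=\kappa^2\sqrt d/\epsilon$ and $u=\mu\eta$. Under Assumptions 1 and 2, PTU-CA with a suitable stepsize has the following mixture times and gradient complexities. Logarithmic factors are omitted.*

| Order | Period $D$ | Bias scale $u(1+\sigma N\mathcal R)$ | Mixture time |
|---|---|---|---|
| FO | $N$ | $Nu$ | $\kappa^2N+NK_0$ |
| FO | as in (c) | $u+(Nu)^{3/2}$ | $\kappa^2N+K_0+NK_0^{2/3}$ |
| SO | $N$ | $\sqrt N\,u$ | $\kappa^2N+\sqrt N K_0$ |
| SO | as in (b) or (c) | $u+Nu^{3/2}$ | $\kappa^2N+K_0+(NK_0)^{2/3}$ |

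**Remark 2.** By Theorem 2 and Proposition 3(a), no period $D\ge N$ with $h\le 1/4$ improves the bias in the second or fourth row by more than logarithmic factors at bounded $\kappa$. Every multiple of $N$ has the largest possible value $\mathcal R=1$.

**Remark 3.** In the second row, the bias scale is $u$ once $u\le N^{-3}$. A sequential method with $O(1)$ gradients per iteration then has the worst-case bias of full-gradient LMC, up to powers of $\kappa$ and logarithms, *for every order of the data*. In the fourth row this happens once $u\le N^{-2}$.

## 5 Related Work

For random access, Chatterji et al. (2018) proved Wasserstein bounds for SAGA-LD and SVRG-LD under a Lipschitz Hessian, and Zou, Xu and Gu (2018) sharpened the SVRG-LD analysis. In our scaling, with constant batch size, the SAGA-LD bound contains the term $M\eta\sqrt{Nd}$. The fourth row of Corollary 4 replaces this by a smaller term at bounded $\kappa$, without random access or Hessian regularity. Lu, Ye and Zhou (2025) analyzed the mean square error of variance-reduced kinetic samplers.

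For access without replacement, Shaw and Whalley (2025) studied reshuffled SGLD. Paulin et al. (2025) cancelled first-order errors with forward and backward sweeps. In optimization, Malinovsky, Sailanbayev and Richtárik (2021) analyzed cyclic and shuffle-once SVRG with $D=N$. We know of no earlier result relating sampling bias to the arithmetic of $D/N$.

The closest work in technique concerns full gradients. Pedrotti and Whalley (2026) used a discrete Poisson corrector to prove that LMC mixes in $\tilde O(\kappa\sqrt d/\epsilon)$ steps. Chen, Chewi, Lu and Zhang (2026) proved a sharp bias of order $3/2$ for Heun's method. They remove the endpoint-conditioned mean of the local error with a corrector. They then smooth the centered part with the next step's noise, following Paulin and Whalley (2026). Our upper bound has this same outline, and our lower bound, like theirs, uses oscillatory potentials.

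Two further difficulties arise here. The corrector equation is driven by a rotation of the data and has small divisors, which produce $\mathcal R$. Also, with rough component Hessians an epoch need not be a pathwise contraction. We therefore obtain stability from the exact diffusion, using Fisher information to control local errors away from equilibrium.

Our lower bound concerns PTU-CA, not all samplers. For example, the random-access method of Chen, Chewi, Daskalakis and Rakhlin (2026) depends only polylogarithmically on $1/\epsilon$.

## 6 Conclusion and Future Work

The worst-case bias of PTU-CA is determined by a Diophantine quantity of its two periods. Renewing the snapshot after a whole number of passes is the worst choice. For shuffled data, the golden-ratio period is optimal up to logarithms. We have not determined the sharp powers of $\kappa$ and $\ell$. Snapshot strategies that update individual components, and nonconvex targets, are not covered.

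## Appendix

### A. Technical lemmas

By rescaling we take $\mu=1$, so that $M=\kappa$ and $h=D\eta$. Write $\pi=p^*$, let $P_t$ be the semigroup of (1), and let $I(\nu)=\int|\nabla\log(d\nu/d\pi)|^2d\nu$. The norm $\|X\|$ is the $L^2$ norm with $\tau$ held fixed, and $\|u\|_\nu$ is the norm of $L^2(\nu)$.

Let $Q_y$ be the law of the *reversed* path $(Y_{h-t})_{0\le t\le h}$ when $Y_0=y$. Thus $Q_y$ is carried by paths ending at $y$.

We use five standard facts. For the first three see Bakry, Gentil and Ledoux (2014).

**(F1)** Two solutions of (1) with the same noise satisfy $|Y_t-Y'_t|\le e^{-t}|Y_0-Y_0'|$. Hence $P_t$ contracts $\mathcal W_2$ and Lipschitz constants by $e^{-t}$. If $Y'$ has an extra drift $b_t$, then $|Y_t-Y'_t|\le|Y_0-Y'_0|+\int_0^t|b_s|ds$.

**(F2)** On $L^2(\pi)$ we have $P_t=e^{-tA}$, where $A$ is self-adjoint with quadratic form $\|\nabla u\|_\pi^2$. On mean-zero functions, $A\ge1$.

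**(F3)** We have $\mathrm{KL}(\delta_xP_t\,\|\,\delta_yP_t)\le|x-y|^2/(4t)$. Also, $I(\nu P_t)=-\frac d{dt}\mathrm{KL}(\nu P_t\|\pi)$ is nonincreasing. Using convexity of KL and integrating over $[t/2,t]$ gives $I(\nu P_t)\le \mathcal W_2^2(\nu,\pi)/t^2$.

**(F4)** If an $\mathbb R^d$-valued path functional $U$ is $L$-Lipschitz for the supremum norm, then
$$|\mathbb E_{Q'}U-\mathbb E_{Q_y}U|^2\le4hL^2\,\mathrm{KL}(Q'\|Q_y).$$
This is the argument of Djellout, Guillin and Wu (2004). After reversing time, Girsanov's theorem represents $Q'$ by an extra drift with $\mathbb E\int_0^h|b_t|^2dt=4\,\mathrm{KL}$, and (F1) applies.

**(F5)** Let $(X_s)_{0\le s\le1}$ be a square-integrable random curve with a square-integrable Lipschitz constant. Then the laws of $X_0$ and $X_1$ are within $\int_0^1\|\mathbb E[\dot X_s|X_s]\|ds$ in $\mathcal W_2$ (Ambrosio, Gigli and Savaré 2008, Theorem 8.3.1).

**Lemma 1.** *Let $u_0,\dots,u_{N-1}$ be vectors in a Hilbert space with zero sum. Let $c_0,\dots,c_{N-1}$ be scalars with mean $c_{\rm av}$. Then*
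$$\mathbb E_\tau\Big|\sum_kc_ku_{\tau(k)}\Big|^2\le\sigma^2\sum_k|c_k-c_{\rm av}|^2\sum_i|u_i|^2,$$
*with equality under SO.*

*Proof.* We may assume $c_{\rm av}=0$. For FO use Cauchy–Schwarz. For SO put $S=\sum|u_i|^2$. The expected inner product of $u_{\tau(k)}$ and $u_{\tau(l)}$ is $S/N$ if $k=l$ and $-S/(N(N-1))$ otherwise. Expand the square. ∎

**Lemma 2** (Lyons and Zheng 1988). *Let $Y$ be stationary, let the intervals $[s_l,t_l]$ have disjoint interiors, and let the $u_l$ be Lipschitz. Then*
$$\Big\|\sum_l\big(u_l(Y_{t_l})-u_l(Y_{s_l})\big)\Big\|^2\le2\sum_l(t_l-s_l)\|\nabla u_l\|_\pi^2 .$$

*Proof.* By density assume $u_l\in C_c^\infty$. Apply Itô's formula to $Y$ and to its time reversal, and subtract. The drift terms cancel. The sum is then half the difference of a forward and a backward martingale, each with second moment equal to the right side. ∎

Call $\nu$ *regular* if $\nu=\nu_0P_s$ for some $s>0$ and some $\nu_0$ with finite second moment. In particular, $\pi$ is regular. For regular $\nu$, parabolic regularity makes $d\nu/d\pi$ positive and $C^2$, so
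$$dZ_t=\nabla\log\nu(Z_t)\,dt+\sqrt2\,dB_t$$
has a locally Lipschitz drift. This diffusion is reversible for the finite measure $\nu$ and does not explode (Fukushima, Oshima and Takeda 2011). Its semigroup is $P^\nu_t=e^{-tA^\nu}$, where $A^\nu$ has quadratic form $\|\nabla u\|_\nu^2$.

**Lemma 3.** *Let $\nu$ be regular.*

*(i) For Lipschitz $u$, $\|P_tu-P_t^\nu u\|_\nu\le \mathrm{Lip}(u)\,t\sqrt{I(\nu)}$.*

*(ii) A solution $Y$ of (1) with $Y_0\sim\rho$ can be coupled with a path $\bar Y$ of law $\int Q_y\,\nu(dy)$ so that*
$$\Big\|\sup_{t\le h}|Y_t-\bar Y_t|\Big\|\le \mathcal W_2(\rho,\nu)+2h\sqrt{I(\nu)}.$$

*Proof.* The stationary process $Z$ solves (1) with the extra drift $\nabla\log(d\nu/d\pi)(Z_t)$, whose $L^2$ norm is $\sqrt{I(\nu)}$. Now (F1) gives (i).

For (ii), (F1) couples $Y$ to $Z$ within $\mathcal W_2(\rho,\nu)+h\sqrt{I(\nu)}$. It also couples $Z$ within $h\sqrt{I(\nu)}$ to a solution of (1) started from $\nu$. Reverse time in this second coupling, which preserves the law of $Z$. Then glue the two couplings along $Z$. ∎

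### B. Proof of Theorem 1

Put
$$\phi_k=N\nabla f_{i_k}-\nabla f-\int N\nabla f_{i_k}\,d\pi .$$
These fields are $2M$-Lipschitz and have $\pi$-mean zero. They are $N$-periodic in $k$ and sum to zero over a period. Moreover,
$$g^{(k)}=\nabla f(x^{(k)})+\phi_k(x^{(k)})-\phi_k(x^{(\underline k)}).$$
For a large universal constant $C_0$, set
$$\mathcal B=M\eta\sqrt d\,(1+\sigma N\mathcal R\sqrt\ell),\qquad\beta=C_0Mh\ell^3 .$$
The stepsize condition makes $\beta^2/h$, and hence $\beta$, as small as we wish. We will also use $\mathcal R\ge\sqrt h$, $\sigma N\ge1$, $2^{-\ell}\le\eta$ and $\log N\le\ell$.

**Bound for the local error.** For a path $Y$, an epoch $j$ and $0\le n\le D$, define
$$\Delta_{j,n}(Y)=\int_0^{n\eta}\nabla f(Y_t)dt-\eta\sum_{a=0}^{n-1}\big[\nabla f(Y_{a\eta})+\phi_{jD+a}(Y_{a\eta})-\phi_{jD+a}(Y_0)\big].$$
This functional is $6Mh$-Lipschitz for the supremum norm. Let $\|\Delta_{j,n}\|_\pi$ be its norm along the stationary diffusion.

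**Lemma 4.** $\mathbb E_\tau\|\Delta_{j,n}\|_\pi^2\le C\mathcal B^2$.

*Proof.* The terms with $\nabla f$ equal $\int_0^\eta\sum_a[\nabla f(Y_{a\eta+s})-\nabla f(Y_{a\eta})]ds$. By Lemma 2 their norm is at most $M\eta\sqrt{2hd}$.

The other terms equal
$$-\eta\sum_{l=0}^{n-2}\big[u_l(Y_{(l+1)\eta})-u_l(Y_{l\eta})\big],\qquad u_l=\sum_{l<a<n}\phi_{jD+a}.$$
After full periods are removed, $u_l$ has fewer than $N$ summands. Lemma 1 gives $\mathbb E_\tau\|\nabla u_l\|_\pi^2\le4\sigma^2N^2M^2d$. By Lemma 2 these terms have mean square at most $8(\sigma N\eta M)^2hd\le8\mathcal B^2$. ∎

**The corrector equation.** The mean of $\Delta_{j,D}$ under $Q_y$ is $b_j(y)$, where
$$b_j=\int_0^hP_{h-t}\nabla f\,dt-\eta\sum_{a=0}^{D-1}\big[P_{h-a\eta}\nabla f+(P_{h-a\eta}-P_h)\phi_{jD+a}\big]. \tag{2}$$
We seek small Lipschitz fields $v_j$ with $v_{j+1}\approx P_hv_j+b_j$.

Let $z_q=e^{2\pi iq/N}$ and expand $\phi_k=\sum_{q=1}^{N-1}z_q^k\psi_q$. Put $\psi_0=\nabla f$. Every $\psi_q$ is $2M$-Lipschitz and has $\pi$-mean zero. For $|z|=1$ and $y>0$, let
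$$T_z(y)=\frac{1-e^{-y}}{1-\bar ze^{-y}}=1-\frac{z-1}{ze^y-1}.$$
Substituting $P_t=e^{-tA}$ in (2) and summing the geometric series gives
$$b_j=\sum_{q=0}^{N-1}z_q^{jD}H_q(A)\psi_q,\qquad H_q(\lambda)=(z_q^D-e^{-h\lambda})\,G_q(\lambda),$$
where
$$G_q(\lambda)=\frac{\eta}{z_q-1}\big[T_{z_q}(\eta\lambda)-T_{z_q^D}(h\lambda)\big]\qquad(q\ne0),$$
$$G_0(\lambda)=\frac1\lambda-\frac{\eta}{e^{\eta\lambda}-1}=\eta\sum_{n\ge1}2^{-n-1}\big[1-T_{-1}(2^{-n}\eta\lambda)\big].$$
The last series telescopes because $\frac1{e^y+1}=\frac1{e^y-1}-\frac2{e^{2y}-1}$.

To obtain small Lipschitz constants we truncate $T_z$. For a Laplace transform $F(y)=\int_{[0,\infty)} e^{-ty}m(dt)$, write $|F|_0=\int|m|(dt)$ and $|F|_1=\int t\,|m|(dt)$. By (F1) and Lemma 3(i),
$$\mathrm{Lip}(F(A)u)\le|F|_0\,\mathrm{Lip}(u),\qquad\|F(A)u-F(A^\nu)u\|_\nu\le|F|_1\,\mathrm{Lip}(u)\sqrt{I(\nu)}. \tag{3}$$

**Lemma 5.** *Let $|z|=1$ and $z\neq1$. Then $|T_z(y)|\le\min\{1,2y/|z-1|\}$. There is a polynomial $\tilde T_z$ in $e^{-y}$, of degree at most $10\ell/|z-1|$, such that*
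$$|T_z-\tilde T_z|\le2^{-\ell}|T_z|,\qquad|\tilde T_z|_0\le C\ell,\qquad|(z-e^{-y})\tilde T_z|_1\le C\ell .$$

*Proof.* Put $r=e^{-y}$ and $w=\bar zr$. Then $|1-w|=|z-r|\ge\max\{1-r,|z-1|/2\}$, which gives the bound on $T_z$.

Let $n=\lceil8/|z-1|\rceil$, let $a=\frac1n\sum_{l<n}w^l$, and define $\tilde T_z=(1-a^\ell)T_z$. The first estimate follows from $|a|\le2/(n|1-w|)\le1/2$.

The identity $1-r=(1-w)+(1-z)w$ gives
$$\tilde T_z=1-a^\ell+(1-z)\,w\,\frac{1-a^\ell}{1-w}.$$
Here $a^\ell$ is a convex combination of powers $w^k$ with $k<\ell n$. So the fraction is a polynomial in $w$ with nonnegative coefficients summing to at most $\ell n$. This proves the degree bound and the second estimate.

Finally, $(z-r)\tilde T_z=z(1-r)(1-a^\ell)$. The same identity and $(1-w)a=(1-w^n)/n$ give
$$|(1-r)a^\ell|_0\le2/n+|z-1|\le2|z-1|.$$
Multiplying by the degree, which is at most $\ell n$, proves the third estimate. ∎

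Set $\tilde T_1=T_1=1$, and obtain $\tilde G_q$ from $G_q$ by replacing every $T$ with $\tilde T$. Define the corrector and its residual by
$$v_j=\sum_{q=0}^{N-1}z_q^{jD}\tilde G_q(A)\psi_q,\qquad\varrho_j=P_hv_j+b_j-v_{j+1}.$$
Both are real, since the modes $q$ and $N-q$ are conjugate.

**Lemma 6.** *The following hold.*

*(i) $\mathrm{Lip}(v_j)\le\beta$.*

*(ii) $\mathbb E_\tau\|v_j\|_\pi^2\le C\mathcal B^2$.*

*(iii) For every $\tau$ and every regular $\nu$, $\|\varrho_j\|_\nu\le C\beta\big(\mathcal B+h\sqrt{I(\nu)}\big)$.*

*Proof.* Let $\eta_0=\eta$ and $\eta_q=\eta/|z_q-1|$. For $1\le q\le N/2$ we have $\eta_q=\eta_{N-q}\le N\eta/(4q)$. Hence $\sum_q\eta_q\le CN\eta\ell\le Ch\ell$.

(i) Lemma 5 gives $|\tilde G_q|_0\le C\ell\eta_q$. Apply (3) and sum over $q$.

(ii) The mode $q=0$ has norm at most $C\eta\|\nabla f\|_\pi\le CM\eta\sqrt d$, by (F2). For $q\ne0$ we have $4\langle qD/N\rangle\le|z_q^D-1|\le D|z_q-1|$. Lemma 5 therefore gives, for $\lambda\ge1$,
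$$\frac{|\tilde G_q(\lambda)|^2}{\lambda}\le C\eta_q^2\,\frac h{h+\langle qD/N\rangle}.$$

The nonzero modes of $v_j$ sum to $\sum_{k<N}c_k(A)\phi_k$, where $\sum_k|c_k|^2=\frac1N\sum_{q\ne0}|\tilde G_q|^2$ by Parseval's identity. Apply Lemma 1 pointwise in a spectral representation of $A$, and use $\|A^{1/2}\phi_k\|_\pi^2\le4M^2d$. The mean square of these modes is then at most
$$C(\sigma N\eta M)^2d\,\sum_{q\ge1}\frac{h}{q^2(h+\langle qD/N\rangle)}. \tag{4}$$

For $\theta=2^ih$ with $0\le i\le\ell$, let $J_\theta=\{q\ge0:\langle qD/N\rangle\le\theta\}$. A positive difference $q'$ of two elements of $J_\theta$ satisfies $\langle q'D/N\rangle\le2\theta$. By the definition of $\mathcal R$, it follows that $q'^2\ge h/(3\theta\mathcal R^2)$. Since $0\in J_\theta$, this separation yields
$$\sum_{q\in J_\theta\setminus\{0\}}q^{-2}\le5\theta\mathcal R^2/h .$$
For the first $\theta$ with $q\in J_\theta$, we have $h+\langle qD/N\rangle\ge\theta/2$. So the sum in (4) is at most $10(\ell+1)\mathcal R^2$, which proves (ii).

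(iii) Write $\varrho_j=\sum_qz_q^{jD}F_q(A)\psi_q$, where
$$F_q=H_q-(z_q^D-e^{-h\lambda})\tilde G_q=(z_q^D-e^{-h\lambda})(G_q-\tilde G_q).$$
Let $\varrho_j^\nu$ be the same expression with $A^\nu$ in place of $A$. Every $z\ne1$ that occurs satisfies $|z-1|\ge4/N$. Lemma 5 thus gives $|F_q(\lambda)|\le C\eta_q2^{-\ell}\sqrt{Nh\lambda}$ for $\lambda>0$, and by continuity also at $\lambda=0$. Since $2^{-\ell}\sqrt N\le\eta\sqrt N\le h\sigma$,
$$\|\varrho_j^\nu\|_\nu\le Ch\sigma M\sqrt{hd}\,\sum_q\eta_q\le C\beta\mathcal B .$$

It remains to bound $\varrho_j-\varrho_j^\nu$. By (2) and Lemma 3(i), the term $b_j$ contributes at most $CMh^2\sqrt{I(\nu)}$. For the other terms we claim that
$$|(z_q^D-e^{-h\lambda})\tilde G_q|_1\le C\ell^2h\,\eta_q .$$
For the part containing $\tilde T_{z_q^D}(h\lambda)$, this follows from the third estimate of Lemma 5, and it is immediate if $z_q^D=1$. The remaining parts, including $q=0$, are transforms of measures of mass at most $C\ell\eta_q$ supported in $[0,C\ell h]$. This proves the claim. By (3), $\|\varrho_j-\varrho_j^\nu\|_\nu\le C\beta h\sqrt{I(\nu)}$. ∎

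**Bound for one epoch.** As $\beta\le1/2$, the map $\mathrm{Id}+v_j$ is a bijection with a 2-Lipschitz inverse. Define $y_j$ by
$$x^{(jD)}=y_j+v_j(y_j).$$
Let $\rho_j$ be the law of $y_j$ given $\tau$, and put $W_j=\mathcal W_2(\rho_j,\pi)$. Also set
$$\mathcal B_j=\mathcal B+\|v_j\|_\pi+\|v_{j+1}\|_\pi+\|\Delta_{j,D}\|_\pi+\frac1D\sum_{n<D}\|\Delta_{j,n}\|_\pi,\qquad S_j=\mathcal B_j+\beta W_j .$$
Lemmas 4 and 6 give $\mathbb E_\tau\mathcal B_j^2\le C\mathcal B^2$.

**Lemma 7.** *For every $\tau$, $\mathcal W_2(\rho_{j+1},\rho_jP_h)\le CS_j$. Moreover, for every regular $\nu$,*
$$\mathcal E_j:=\mathcal W_2(\rho_{j+1}P_h,\rho_jP_{2h})\le C\beta\,(S_j+\Omega),\qquad\Omega=\mathcal W_2(\rho_j,\nu)+2h\sqrt{I(\nu)} .$$

*Proof.* Let $Y$ solve (1) from $Y_0=y_j$, with Brownian increments equal to the noise of epoch $j$. The differences $\delta_n=x^{(jD+n)}-Y_{n\eta}$ satisfy
$$\delta_n=v_j(Y_0)+\Delta_{j,n}(Y)+r_n,\qquad|r_n|\le3M\eta\sum_{a<n}(|\delta_a|+|\delta_0|). \tag{5}$$
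Since $Mh$ is small, substituting the first relation into the second gives
$$\max_n|r_n|\le CMh\Big(|v_j(Y_0)|+\frac1D\sum_{a<D}|\Delta_{j,a}(Y)|\Big).$$
By (F1), the norm of an $L$-Lipschitz functional of $Y$ exceeds its stationary value by at most $LW_j$. Hence $\|r_n\|\le C\beta S_j$. For the same reason, the $3\beta$-Lipschitz functional
$$U(Y)=v_j(Y_0)+\Delta_{j,D}(Y)-v_{j+1}(Y_h)$$
satisfies $\|U(Y)\|\le CS_j$.

At $n=D$, relation (5) reads
$$y_{j+1}+v_{j+1}(y_{j+1})=Y_h+v_{j+1}(Y_h)+U(Y)+r_D .$$
Thus $|y_{j+1}-Y_h|\le2|U(Y)+r_D|$, which proves the first claim. Using $\mathrm{Lip}(v_{j+1})\le\beta$ once more,
$$\|y_{j+1}-Y_h-U(Y)\|\le C\beta S_j .$$

Take $\bar Y$ from Lemma 3(ii), and put $u=U(\bar Y)-\varrho_j(\bar Y_h)$. Since $\mathbb E_{Q_y}U=\varrho_j(y)$, we have $\mathbb E[u|\bar Y_h]=0$. The Lipschitz bound on $U$ and Lemma 6(iii) give
$$\|u\|\le C(S_j+\Omega),\qquad\|y_{j+1}-Y_h-u\|\le C\beta(S_j+\Omega). \tag{6}$$

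For $0\le s\le1$, let $X_s$ be the value at time $h$ of the solution of (1) started at $Y_h+su$. Use one fresh Brownian motion for all $s$. By (F1), $|\dot X_s-u|\le Mh|u|$ for almost every $s$.

By (F4), $\|\mathbb E[u|X_s,\bar Y_h]\|^2$ is at most $36h\beta^2$ times the conditional mutual information of $\bar Y$ and $X_s$ given $\bar Y_h$. This information is at most
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X_s|\bar Y)\,\|\,\delta_{\bar Y_h}P_h\big)\le\mathbb E\,\mathrm{KL}\big(\delta_{Y_h+su}P_h\,\|\,\delta_{\bar Y_h}P_h\big)\le\frac{(\Omega+\|u\|)^2}{4h},$$
by convexity of KL and (F3). Therefore
$$\|\mathbb E[\dot X_s|X_s]\|\le Mh\|u\|+3\beta(\Omega+\|u\|).$$
By (F5) and (6), the laws of $X_0$ and $X_1$ are within $C\beta(S_j+\Omega)$. The law of $X_0$ is $\rho_jP_{2h}$. By (6) and (F1), the law of $X_1$ is within $C\beta(S_j+\Omega)$ of $\rho_{j+1}P_h$. ∎

**Accumulation over epochs.** For $i<j$, telescoping with (F1) and Lemma 7 gives
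$$\mathcal W_2(\rho_j,\rho_iP_{(j-i)h})\le CS_{j-1}+\sum_{l=i}^{j-2}e^{-(j-2-l)h}\mathcal E_l . \tag{7}$$

Fix an integer $m\ge1$. For $j\ge m$, use Lemma 7 with $\nu=\rho_{j-m}P_{mh}$. Then (F3) gives $h\sqrt{I(\nu)}\le W_{j-m}/m$, and (7) bounds $\mathcal W_2(\rho_j,\nu)$. For $j<m$, use $\nu=\pi$, and bound $\Omega=W_j$ by $W_0$ plus the right side of (7) with $i=0$.

Now take $L^2$ norms over $\tau$, keeping the symbols $W_j$ and $\mathcal E_j$ for these norms. Terms with negative indices are zero. With a universal $C_1\ge1$, independent of $m$,
$$\mathcal E_j\le C_1\beta\Big(\mathcal B+\beta W_j+\beta W_{j-1}+\frac{W_{j-m}}m+\mathbf 1_{j<m}W_0+\sum_{l=j-m}^{j-1}\mathcal E_l\Big).$$

Choose $m=\lfloor1/(8C_1\beta)\rfloor$. Then $mh\le1$ and $1/m\le16C_1\beta$. Multiply the last display by $e^{-(J-j)h}$ and sum over $j<J$. Writing $\Sigma_J=\sum_{j<J}e^{-(J-j)h}\mathcal E_j$, the last term contributes at most $C_1\beta me^{mh}\Sigma_J\le\Sigma_J/2$. Hence
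$$\Sigma_J\le C\Big(e^{-Jh}W_0+\frac{\beta\mathcal B}h+\beta^2\sum_{j<J}e^{-(J-j)h}W_j\Big).$$
Inserting this in (7) with $i=0$ gives, for a universal $C_2\ge1$,
$$W_J\le C_2\Big(e^{-Jh}W_0+\frac{\beta\mathcal B}h+\beta W_{J-1}+\beta^2\sum_{j<J}e^{-(J-j)h}W_j\Big).$$

Let $L_j=e^{-jh/2}W_0+\beta\mathcal B/h$, so that $L_j\le e^{(J-j)h/2}L_J$ for $j\le J$. If $W_j\le2C_2L_j$ for all $j<J$, then
$$W_J\le C_2L_J\big(1+4C_2\beta+4C_2\beta^2/h\big)\le2C_2L_J$$
by the stepsize condition. By induction, $W_J\le2C_2L_J$ for all $J$.

Finally, the Lipschitz bound on $(\mathrm{Id}+v_0)^{-1}$ gives $W_0\le2\,\mathrm{err}_0+C\mathcal B$. For $k=jD+n$, relation (5) and Lemma 4 give $\mathrm{err}_k\le C(W_j+\mathcal B)$. Since $\beta/h=C_0\kappa\ell^3$, Theorem 1 follows. ∎

### C. Proof of Theorem 2

**The instance.** For FO we may take $\tau$ to be the identity. Let
$$Nf_i(x)=\sum_{l=1}^d\Big(\frac{x_l^2}2-\frac{\gamma s_i}{\omega^2}\cos(\omega x_l)\Big),$$
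where $0\le\gamma\le1/4$, $\omega\ge1$, $|s_i|\le1$ and $\sum_is_i=0$. Then $f(x)=|x|^2/2$, the components are convex, and both assumptions hold.

Start from $\mathcal N(0,VI_d)$ with $V=(1-\eta/2)^{-1}$. Given $\tau$, the coordinates are independent and identically distributed. Since $\mathcal W_2^2$ is additive over products, it suffices to treat $d=1$.

Put $r=1-\eta$ and $\chi(x)=\sin(\omega x)$. The iteration is
$$x_{k+1}=rx_k-\eta\Phi_k(x)+\sqrt{2\eta}\,\xi_k,\qquad\Phi_k(x)=\frac\gamma\omega s_{i_k}\big[\chi(x_k)-\chi(x_{\underline k})\big].$$
Let $y_k$ be the chain with $\gamma=0$, with the same start and noise. It is stationary with law $\mathcal N(0,V)$, whose distance from $\pi$ is $\sqrt V-1\in[\eta/4,\eta]$. So $\gamma=0$ proves the theorem whenever $\sigma N\mathcal R\le C_*$, for any fixed constant $C_*$.

Assume now $\sigma N\mathcal R>C_*$, where $C_*$ is large and will be chosen last. Let $q$ attain the maximum in $\mathcal R$, so that $q\le1/\mathcal R<N/C_*$. For a large universal constant $\Lambda$, set
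$$z=e^{2\pi iq/N},\qquad t=h+\langle qD/N\rangle\le1,\qquad\theta=\Lambda t/h,\qquad\omega=\sqrt{\theta/V}.$$
Then $1\le\omega\le\sqrt{\Lambda/h}$ and $1/(\omega q)\ge\mathcal R/\sqrt\Lambda$. Write $b=\sigma N\eta$, and let $\|\cdot\|_*$ be the $L^2$ norm over all randomness, including $\tau$.

**Reduction to a linear term.** Define
$$\delta_k=x_k-y_k=-\eta\sum_{a<k}r^{k-1-a}\Phi_a(x),\qquad\delta_k^0=-\eta\sum_{a<k}r^{k-1-a}\Phi_a(y).$$
Expanding into one-step increments gives $\delta_k^0=-\frac{\gamma\eta}\omega\sum_{l<k}c_l[\chi(y_{l+1})-\chi(y_l)]$. Here $c_l$ is the sum of $r^{k-1-a}s_{i_a}$ over $l<a<\min\{k,\underline l+D\}$.

By Lemma 1, a sum of $s_{i_a}$ over any interval has norm at most $\sigma N$. Summation by parts and $r^{-D}\le2$ then give $\|c_l\|_*\le2\sigma Nr^{k-l}$. The chain $y$ is the Langevin diffusion of $\mathcal N(0,V)$ observed at spacing $V\log(1/r)\le C\eta$, so Lemma 2 applies. It gives $\|\delta_k^0\|_*\le C\gamma b$, and it bounds the part of $\delta_k^0$ with $a\ge\underline k$ by $C\gamma b\sqrt h$.

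We also have $|\Phi_k(x)-\Phi_k(y)|\le\gamma(|\delta_k|+|\delta_{\underline k}|)$. Thus $\|\delta_k-\delta_k^0\|_*\le2\gamma\max_{a<k}\|\delta_a\|_*$, which proves the first of the estimates
$$\|\delta_k\|_*\le C\gamma b,\qquad\|\delta_k-\delta_{\underline k}\|_*\le C\gamma b\sqrt h . \tag{8}$$
The second follows by running the recursion from time $\underline k$: apart from the part of $\delta_k^0$ just bounded, all terms total at most $Ch\max_a\|\delta_a\|_*$. The case $\sigma=1$ also shows that $\|\delta_k\|\le C\gamma h$ for every fixed $\tau$.

Since $|\chi''|\le\omega^2$, we have the finer bound
$$|\Phi_k(x)-\Phi_k(y)|\le\gamma\big(|\delta_k-\delta_{\underline k}|+\omega|\delta_{\underline k}|\,|y_k-y_{\underline k}|\big).$$
By (8), Cauchy–Schwarz and $\|y_k-y_{\underline k}\|\le C\sqrt h$, its conditional mean given $\tau$ has norm at most $C\gamma^2b\,\omega\sqrt h$.

Given everything up to time $K-n$, the conditional mean of $\chi(y_K)$ has modulus at most $e^{-\theta(1-r^n)/2}$. Moreover,
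$$\sum_{n\ge1}\eta r^{n-1}e^{-\theta(1-r^n)/2}\le\int_0^1e^{-\theta s/2}ds\le\frac2{\omega^2}.$$
It follows that $\|\mathbb E[\chi(y_K)(\delta_K-\delta_K^0)|\tau]\|_*\le C\gamma^2b\sqrt h$.

Apply Taylor's formula to the 1-Lipschitz test function $\Theta(x)=-\cos(\omega x)/\omega$, whose derivative is $\chi$. The remainder has conditional mean at most $\omega\|\delta_K\|^2/2\le C\omega\gamma h\|\delta_K\|$. Altogether,
$$\big\|\mathbb E[\Theta(x_K)-\Theta(y_K)|\tau]-m_K\big\|_*\le C\sqrt\Lambda\,\gamma^2b\sqrt h,\qquad m_K=\mathbb E[\chi(y_K)\delta_K^0|\tau]. \tag{9}$$

**Bound for the linear term.** Let $p_l=e^{-\theta}\theta^l/l!$. A Gaussian integral gives
$$\mathbb E\,\chi(y_0)\chi(y_n)=e^{-\theta}\sinh(\theta r^n)=\sum_{l\text{ odd}}p_lr^{ln}.$$
Therefore
$$m_K=-\frac{\gamma\eta}\omega\sum_{l\text{ odd}}p_l\sum_{k<K}r^{K-1-k}s_{i_k}\big[r^{l(K-k)}-r^{l(K-\underline k)}\big].$$
As $K\to\infty$ through multiples of $ND$, this tends to $-\frac\gamma\omega\sum_{k<N}w_ks_{\tau(k)}$. The weights $w_k$ are real and do not depend on $s$ or $\tau$.

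Replace $s_{i_k}$ by $z^k$ and sum the geometric series. With $\lambda_l=(l+1)\log(1/r)$, we find
$$\Gamma:=\sum_{k<N}w_kz^k=\frac{\eta}{r(z-1)}\sum_{l\text{ odd}}p_l(\alpha_l-\alpha_l'),$$
$$\alpha_l=\frac{z-1}{ze^{\lambda_l}-1},\qquad\alpha'_l=\frac{z-1}{z/r-1}\cdot\frac{z^Dr^{-D}-1}{z^De^{D\lambda_l}-1}.$$

Let $\zeta=|z-1|\in[4/N,2\pi q/N]$. For every $l$,
$$\mathrm{Re}\,\alpha_l=\frac{(1+e^{\lambda_l})\zeta^2/2}{(e^{\lambda_l}-1)^2+e^{\lambda_l}\zeta^2}>0 .$$
If $l\le2\theta$, then $\lambda_l\le6\theta\eta=6\Lambda t/D\le2\Lambda t\zeta$. This is at most 1 when $C_*\ge4\pi\Lambda$. For such $l$,
$$\mathrm{Re}\,\alpha_l\ge\frac1{16(1+\Lambda^2t^2)} .$$

For $|z'|=1$, the function $s\mapsto|z's-1|$ increases on $[1,\infty)$. So both factors of $\alpha_l'$ have modulus at most 1. If $l\ge\theta/2$, then in addition
$$|\alpha_l'|\le\frac{2\pi t}{e^{\Lambda t/2}-1}\le\frac{96\pi}{\Lambda(1+\Lambda^2t^2)}.$$

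Since $\theta\ge\Lambda$ is large, the Poisson weights give mass at least $1/4$ to the odd $l\le2\theta$. They give mass at most $e^{-\Lambda/8}$ to $l<\theta/2$. Hence
$$\mathrm{Re}\sum_{l\text{ odd}}p_l(\alpha_l-\alpha'_l)\ge\frac{1/64-96\pi/\Lambda}{1+\Lambda^2t^2}-e^{-\Lambda/8}.$$
Fix $\Lambda$ so that the right side exceeds a positive constant for all $t\le1$. Then $|\Gamma|\ge cN\eta/q$.

**Conclusion.** Choose $s_k=\mathrm{Re}(\bar\Gamma z^k)/|\Gamma|$. Since $z^2\ne1$, we have $\sum s_k=0$ and $\sum s_k^2=N/2$.

Under FO, $\sum w_ks_k=|\Gamma|$. Under SO, Cauchy–Schwarz gives $\sum(w_k-w_{\rm av})^2\ge|\Gamma|^2/N$. The equality in Lemma 1 then yields $\|\sum w_ks_{\tau(k)}\|_*\ge\sigma|\Gamma|/\sqrt2$. In both cases,
$$\lim\|m_K\|_*\ge\frac{c\gamma b}{\omega q}\ge c\gamma b\mathcal R .$$
Because $\Theta$ is 1-Lipschitz, (9) gives
$$\limsup_k\mathrm{err}_k\ge c\gamma b\mathcal R-C\gamma^2b\sqrt h-\eta .$$
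Recall that $\sqrt h\le\mathcal R$ and $b\mathcal R>C_*\eta$. Choose $\gamma$ to be a small universal constant, and then choose $C_*$ large. The right side is then at least $c(\eta+b\mathcal R)$. ∎

### D. Proofs of Proposition 3 and Corollary 4

*Proof of Proposition 3.* (a) For the lower bounds take $q=1$ and $q=N/\gcd(D,N)$. The terms with $\langle qD/N\rangle=0$ are at most $\gcd(D,N)/N$. All other terms are at most $\min\{1,\sqrt{Nh}\}$, which tends to zero with $\eta$.

(b) Let $p$ be the integer nearest to $q\varphi$. Then
$$1\le|p^2-pq-q^2|\le\langle q\varphi\rangle(\sqrt5\,q+1/2),$$
so $\langle q\varphi\rangle\ge1/(3q)$. For $q\le\sqrt{N/6}$ this gives $\langle qD/N\rangle\ge1/(3q)-q/N\ge1/(6q)$, and the corresponding term of $\mathcal R$ is at most $\sqrt{6h}$. The other terms are at most $\sqrt{6/N}$.

(c) Let $L=\log_2(2N)$. If $N$ has $n\le\log_2N$ distinct prime factors, the fraction of residues coprime to $N$ is at least $\prod_{i=1}^n\frac i{i+1}\ge1/L$.

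For each $q$, the fraction of residues $D$ with $0<\langle qD/N\rangle<s$ is at most $2s$. Take $s=1/(7Lq^2)$ and sum over $q$. This excludes a fraction smaller than $1/(2L)$, hence fewer than half of the coprime residues.

Every remaining coprime $D$ satisfies $q^2\langle qD/N\rangle\ge1/(7L)$ whenever $N\nmid q$. These terms of $\mathcal R$ are at most $\sqrt{7Lh}$. The terms with $N\mid q$ are at most $1/N$. ∎

*Proof of Corollary 4.* In every row $D\le2N$, so $Nu\le h\le2Nu$, and Proposition 3 gives the third column. The bias term in Theorem 1 equals $C\ell^{7/2}\epsilon K_0\,u(1+\sigma N\mathcal R)$. Take $1/u$ to be the entry in the last column times a sufficiently large polylogarithmic factor. Then the stepsize condition holds and the bias term is at most $\epsilon/2$. The initial term is at most $\epsilon/2$ after $O(u^{-1}\log(2+\mathrm{err}_0/\epsilon))$ iterations. ∎
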